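# CONDITIONAL INDEPENDENCE RULES FOR $n$ VARIABLES NEED $(1-o(1))\,2^n$ ANTECEDENTS

Claude

*Autonomous unpublished manuscript*

Key words: Conditional-independence relation, Inference rule, Number of antecedents, Structural model, Boolean lattice

## ABSTRACT

Let $a(n)$ be the least $r$ such that the conditional-independence relations (CIRs) of $n$ finite-valued random variables can be characterized by rules with at most $r$ antecedents. Studený's proof that CIRs have no finite characterization gives $a(n)\ge n-1$ for $n\geq 4$. We show that
$$(1-O(1/n))\,2^n\le a(n)\le 2^n-n-1 .$$
For large $n$ we construct a dependency model that is not a CIR, but becomes one when any one of $(1-O(1/n))2^n$ statements is deleted. The same bounds hold for structural models and for CIRs that are linear over the two-element field.

## INTRODUCTION

Studený [12] proved that no finite list of schemes
$$[\,I(A_1;B_1|C_1)\ \&\ \cdots\ \&\ I(A_r;B_r|C_r)\,]\longrightarrow I(A;B|C)$$
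describes probabilistic conditional independence (CI). On $n\ge4$ variables he found a model made of $n-1$ cyclically arranged statements. It is not a CIR, but deleting any one of them leaves a CIR. Valid rules with fewer than $n-1$ antecedents therefore cannot exclude it.

We determine asymptotically how far this argument can be pushed. A CI-statement is a linear equation for the entropy function, so an irredundant rule has fewer than $2^n$ antecedents. This simple bound turns out to be sharp, including its leading constant. Every complete system for $n$ variables contains a rule with almost as many antecedents as there are subsets of the variables.

Section 1 reviews earlier work and Section 2 fixes the terminology. Section 3 provides the random vectors and two packings of the Boolean lattice. Section 4 builds a long valid rule from the packings. Section 5 shows that shorter rules cannot replace it and draws the consequences. Section 6 lists the limits of the result.

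## 1 HISTORY OF THE PROBLEM

The cyclic argument comes from the work of Sagiv and Walecka [11] on embedded multivalued dependencies. Studený [12] carried it over to probability by means of an information identity. Sullivant [14] obtained a Gaussian counterpart with $n$ statements on $n$ variables. In all three papers the number of antecedents is linear in the number of variables, and we know of no published superlinear lower bound for $a(n)$.

Other measures of complexity have also been studied. Matúš considered forbidden minors [9], and showed that semigraphoid derivations can take exponentially many steps [10]. Li [8] and Kühne and Yashfe [7] proved that CI implication is undecidable when the number of variables is unbounded. These results do not determine how long a single rule on $n$ variables must be. For small $n$, implication bases are computed in [2], and generating relations among elementary imsets are studied in [4] and [6].

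From [12] we take the idea of deleting one statement at a time and the idea of summing an information identity around a cycle. A cycle of the kind used there occupies two levels of the Boolean lattice, so lengthening it cannot give more than $O(2^n/\sqrt n)$ antecedents. We instead fill almost the whole lattice with many cycles and add up their identities in such a way that no partial sum is visible as a CI-statement.

We also borrow secret sharing for general access structures [5], [1] and the covering codes of Cooper, Ellis and Kahng [3]. Almost perfect packings of the Boolean lattice by copies of a fixed poset are known [15]. Here the pieces must be exponentially long and suitably ordered, so we construct them directly.

## 2 BASIC DEFINITIONS

Let $N$ be a set with $n\ge2$ elements. Logarithms have base 2. A *statement* is a triplet $\langle A,B,C\rangle$ of disjoint subsets of $N$. We identify it with $\langle B,A,C\rangle$, which is harmless because symmetry is a rule with one antecedent. A *model* is a subset of the set $T(N)$ of all statements.

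For $h:2^N\to\mathbb R$ put
$$\Delta h\langle A,B,C\rangle=h(A\cup C)+h(B\cup C)-h(A\cup B\cup C)-h(C).$$
A model is *structural* if it is the zero set of $\Delta h$ for a submodular $h$. It is a *CIR* if $h$ can be taken to be the entropy function of a finite-valued random vector $[\xi_i]_{i\in N}$. A CIR is *linear* if the $\xi_i$ can be taken to be linear images of one uniformly distributed element of a finite vector space over $\mathbb F_2$. Thus
$$LIN(N)\subset CIR(N)\subset STR(N).$$
Each class contains $T(N)$ and is closed under intersection. For the first two classes this follows from the product construction of Geiger and Pearl (see [12, Lemma 1]). For the third, add the two functions.

A statement $\langle i,j,C\rangle$ whose first two entries are singletons is *elementary*. The *components* of $\langle A,B,C\rangle$ are the statements $\langle i,j,C'\rangle$ with $i\in A$, $j\in B$ and $C\subset C'\subset (A\cup B\cup C)\setminus\{i,j\}$. By [13, Lemma 2.2],

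(2.1) a statement belongs to a CIR iff all its components do.

A *rule* on $N$ is an implication $u_1\,\&\cdots\&\,u_r\to u$ between statements, with *antecedents* $u_1,\dots,u_r$. The schemes of [12] are families of such rules with a common $r$. A rule is *valid* if all CIRs are closed under it. Let $a(n)$ be the least $r$ for which $CIR(N)$ is the class of models closed under some set of rules with at most $r$ antecedents each.

We regard a power set $2^M$ as a cube. An *edge* is a pair $e=(e^0,e^1)$ in which $e^1$ is obtained from $e^0$ by adding one element. For a function $\varphi$ on the cube write $\partial_e\varphi=\varphi(e^1)-\varphi(e^0)$. An edge *of* a family of sets is an edge with both ends in the family.

An *up-set* is a family closed under supersets. An up-set $U$ *cuts* $e$ if $e^0\notin U$ and $e^1\in U$. A family is *convex* if it contains every set lying between two of its members. Any family within two consecutive levels is convex. A *translate* of a family is obtained by adding one fixed set of new elements to all its members.

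Suppose that $N$ is partitioned into $L$ and $R$. Edges $e=(A,A\cup i)$ of $2^L$ and $y=(B,B\cup j)$ of $2^R$ determine the *mixed* statement $[e,y]=\langle i,j,A\cup B\rangle$. If $F(A,B)=h(A)+h(B)-h(A\cup B)$ for $A\subset L$ and $B\subset R$, then
$$\Delta h[e,y]=\partial_e\partial_yF. \tag{2.2}$$

## 3 AUXILIARY RESULTS

**Lemma 1.** *For any up-sets $U\subset2^L$ and $V\subset2^R$ there is a linear CIR $J(U,V)$ that omits a mixed statement $[e,y]$ iff $U$ cuts $e$ and $V$ cuts $y$.*

*Proof.* If one of the up-sets is empty or is the whole cube, take constant variables. Otherwise let $\sigma$ be a uniform bit, and share it as in [1], [5]. For each minimal member $X$ of $U$ or $V$, choose $|X|$ bits uniformly subject to having sum $\sigma$, and give one to each element of $X$. Use fresh randomness for each $X$. Let $\xi_i$ be the list of bits given to $i$.

For $A\subset L$, the vector $\xi_A$ determines $\sigma$ if $A\in U$, and is independent of $\sigma$ otherwise. The same holds for $R$ and $V$. Moreover, $\xi_L$ and $\xi_R$ are independent given $\sigma$. Hence the mutual information $F(A,B)$ equals $1_U(A)\,1_V(B)$. Now use (2.2). △

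A *stack* is a sequence $T_1,\dots,T_k$ of disjoint convex families such that $X\in T_p$, $X'\in T_q$ and $X\subset X'$ imply $p\le q$.

The translates of a convex family, listed by nondecreasing size of the added set, form a stack. We shall also use *substitution*. In a stack in $2^M$, replace each $T_p$ by a stack in a larger cube whose sets have their traces on $M$ in $T_p$. The result is again a stack.

**Lemma 2.** *Let $T_1,\dots,T_k$ be a stack.*

a) *Let $W$ be an up-set of the poset $T_p$. The up-set of the cube generated by $W\cup T_{p+1}\cup\dots\cup T_k$ contains no further member of $T_1\cup\dots\cup T_k$.*

b) *The stack can be extended, by inserting one-member families, to a stack covering the cube.*

c) *An edge that is not an edge of any $T_p$ is cut by an up-set that cuts no edge of any $T_p$.*

*Proof.* Part a) follows from the definition. For b), let $X$ be uncovered. If $T_p$ contains a subset of $X$ and $T_q$ contains a superset, then $p\le q$, and $p\ne q$ by convexity. So $\{X\}$ can be inserted. For c), the ends of the edge lie in different terms of the extended stack. Take the union of the term containing the upper end and all later terms. △

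A *crown* is a family in two consecutive levels whose edges form a single cycle through all its members. Its lower members are *valleys* and its upper members are *peaks*.

A *socket* of a crown consists of five sets $u,t,z,t',u'$. Here $z$ is a valley with neighbouring peaks $t$ and $t'$. The *pendant* sets $u,u'$ lie outside the crown, in the level of $z$. The only peak containing $u$ is $t$, and the only peak containing $u'$ is $t'$. A *socketed crown* is a crown together with pairwise disjoint sockets. As a family it includes the pendant sets, but its *length* is that of the cycle.

The sets occurring in Studený's cyclic rule give a first example. Let $\mathrm{suc}$ be the cyclic successor on $\{1,\dots,2q\}$, where $q\ge2$. Take valleys $\{0,j\}$, peaks $\{0,j,\mathrm{suc}\,j\}$ and pendant sets $\{j,\mathrm{suc}\,j\}$. The valleys with even $j$ carry $q$ disjoint sockets.

**Lemma 3.** *Let $C\subset2^M$ be a socketed crown of length $k$ with $q\ge2^{b+1}$ sockets, and let $B$ be a set of $b\ge2$ new elements. Then $2^{M\cup B}$ contains a stack of socketed crowns $C_1,\dots,C_{b-1}$ whose sets have their traces on $M$ in $C$. The crown $C_\ell$ has length at least $k\binom b\ell$ and at least $\frac q2\binom b\ell$ sockets.*

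*Proof.* Join two $\ell$-subsets of $B$ when their union has $\ell+1$ elements. This graph is connected. Choose a spanning tree in it for each $\ell=1,\dots,b-1$. The trees have fewer than $2^b$ edges in total. Assign a different socket of $C$ to each of these edges. At least $q/2$ sockets remain unassigned.

Fix $\ell$, and start with the translates of the cycle of $C$ by all $\ell$-sets $Q\subset B$. For a tree edge $QQ'$ with socket $u,t,z,t',u'$, delete $z\cup Q$ and $z\cup Q'$. Insert the path
$$t\cup Q,\quad u\cup Q,\quad u\cup Q\cup Q',\quad u\cup Q',\quad t\cup Q'$$
and the corresponding path for $t'$ and $u'$. Each such operation merges two different cycles and increases the total length. We end with one cycle in two consecutive levels.

This cycle has no chord. Indeed, two adjacent sets have the same trace on $B$ or the same trace on $M$. In the first case that trace has size $\ell$, because no two pendant sets are adjacent. The edge is then a translate of an edge of $C$, and it lies on the new cycle. In the second case one of the traces on $B$ has size $\ell+1$, so the common trace on $M$ is an assigned pendant set. This set occurs only with the traces $Q$, $Q'$ and $Q\cup Q'$ of its own tree edge.

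The translates of the unassigned sockets by all $\ell$-sets are disjoint sockets of the new crown. This defines $C_\ell$.

Finally, suppose that $X\cup Q\in C_\ell$ is contained in $X'\cup Q'\in C_{\ell'}$, where $X,X'\subset M$, $Q,Q'\subset B$ and $\ell'<\ell$. Then $\ell\le|Q|\le|Q'|\le\ell'+1$. So $|Q'|=\ell'+1$, and $X'$ is a pendant set assigned to the tree for $\ell'$. It is minimal in $C$, whence $X=X'$. But this trace does not occur in $C_\ell$. Thus the families are disjoint and form a stack. △

**Lemma 4.** *Let $m=|M|$ be sufficiently large.*

a) *The cube $2^M$ contains a socketed crown with at least $2^{0.9m}$ sockets, and hence of at least that length.*

b) *It contains a stack of $2^{o(m)}$ crowns of total length $(1-O(1/m))\,2^m$.*

*Proof.* a) Start from the example above with $q=2^{101}$. Apply Lemma 3 repeatedly with $b=100$, keeping only $C_{50}$. Each step uses 100 new elements and multiplies the number of sockets by at least $\frac12\binom{100}{50}\ge2^{100}/202>2^{92}$.

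b) Put $v=\lceil5\log m\rceil$, $b=\lceil2\log m\rceil$ and $j=\lceil m^{0.6}\rceil$. By a) there is a socketed crown $C$ on $v$ elements with at least $2^{0.9v}\ge m^{4.5}$ sockets. Keep only $2^{b+1}=O(m^2)$ of them. The pendant sets then form a fraction $O(1/m)$ of $C$. The density of $C$ in its cube is $\delta\ge2^{-0.1v}\ge\frac12m^{-1/2}$.

Take $j$ disjoint blocks of $v$ elements of $M$, each carrying a copy of $C$. We construct a stack on their union by induction on the number of blocks, starting with the empty stack. In the first block, extend the one-term stack $C$ by Lemma 2b). For $C$, substitute its translates by all subsets of the union of the other blocks. For each $\{X\}$, substitute the translate by $X$ of the stack on the other blocks. The uncovered fraction is $(1-\delta)^j=O(1/m)$.

Next apply Lemma 3 to all terms at once, with $b$ unused elements of $M$. Repeat this while at least $b$ elements remain. Every term keeps at least $2^{b+1}$ sockets, since $\binom b\ell\ge2$. There are at most $m/b$ rounds. Each multiplies the number of terms by $b-1$, and multiplies the fraction of the current cube covered by the cycles by at least $1-2^{1-b}\ge1-2/m^2$.

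Finally, drop the pendant sets and translate by all subsets of the remaining elements. The number of crowns is at most $2^{jv}\,b^{m/b}\,2^b=2^{o(m)}$. △

The second packing uses small pieces. Split $M$ into $M_1$ and $M_2$, with sizes differing by at most one. An *up-star* is a set, called its centre, together with some sets obtained from it by adding one element. A *down-star* is defined dually. A *cell* is the family of all $X\cup Y$, where $X$ runs through an up-star in $2^{M_1}$ and $Y$ through a down-star in $2^{M_2}$, both stars having at least two members.

A cell occupies three levels. Its middle level consists of its *centre*, which is the union of the two centres, and its *tips*, for which neither $X$ nor $Y$ is a centre. The two lower levels form its *lower half*, and the two upper levels its *upper half*. In either half, the centre is adjacent to all sets of the other level, and each tip is adjacent to exactly one of them. Therefore

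(3.1) the edges of each half form a tree in which every tip is a leaf.

**Lemma 5.** *The cube $2^M$ contains a stack of cells with $(1-O(1/m))2^m$ tips in total, where $m=|M|$. Each cell has at most $(m+1)^2$ members.*

*Proof.* We use [3, Corollary 8] with radius 1, after taking complements. It says that a cube of dimension $k$ contains a family of $O(2^k/k)$ sets such that every other set is obtained from one of them by adding one element.

List such a family in $2^{M_1}$ by nondecreasing size, and assign each set to the last listed set contained in it. The classes are up-stars centred at the listed sets. The assignment is monotone, so they form a stack. Dually, $2^{M_2}$ is partitioned into a stack of $O(2^{|M_2|}/m)$ down-stars.

Take all products of two stars with at least two members each, in lexicographic order. Every $X\cup Y$ in which neither part is a centre is a tip. △

## 4 CONSTRUCTION OF THE RULE

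Let $n$ be large. Partition $N$ into $L$ and $R$ with $|R|=\lfloor n/3\rfloor$. We pack $2^L$ with crowns and $2^R$ with cells. Almost every pair consisting of a crown edge and a tip will supply one indispensable antecedent. Short arcs of each crown add up the contributions of the tips. One further crown $D\subset2^R$ then adds up the contributions of all the crowns in $2^L$.

**The cube $2^L$.** Choose $L_0\subset L$ with $2\lceil\log n\rceil$ elements, and let $Q_0$ consist of half of them. Apply Lemma 4b) to $L\setminus L_0$. Translate the crowns by all subsets of $L_0$ incomparable with $Q_0$. These are all but a fraction $O(1/n)$ of the subsets of $L_0$. Discard the crowns shorter than $2^{|R|+2}+2$, which loses at most $2^{n/3+o(n)}$ sets.

We obtain a stack of crowns $C_1,\dots,C_P$, with $P=2^{o(n)}$ and total length $(1-O(1/n))2^{|L|}$. Fix $i\in L\setminus L_0$ and put $e_*=(Q_0,Q_0\cup i)$. No member of a crown is comparable with an end of $e_*$.

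**The cube $2^R$.** Choose $R_1\subset R$ with $\rho=\lfloor|R|/2\rfloor$ elements. By Lemma 4a) there is a crown of length $d\ge2^{0.9\rho}$ in $2^{R_1}$. Let $D$ be its translate by a set containing half of the elements of $R\setminus R_1$, rounded down. Number the edges of $D$ cyclically as $y_0,\dots,y_{d-1}$, so that $y_0$ and $y_1$ meet in a peak $\beta$. Put $y_*=y_0$.

A peak $w$ with $|w\setminus\beta|\le\rho/10$ has Hamming distance at most $\rho/5$ from $\beta$. There are at most $2^{0.73\rho}$ such peaks. So we can *select* $2P$ peaks $w$ with $|w\setminus\beta|>\rho/10$, none lying on $y_1,y_3,y_5,y_{d-5},y_{d-3}$ or $y_{d-1}$.

Call $X\subset R$ *bad* if it is comparable with a member of $D$, or if $X\cup\beta$ contains a selected peak. The fraction of bad sets is at most
$$2\cdot2^{-\lfloor|R\setminus R_1|/2\rfloor}+2P\cdot2^{-\rho/10}=2^{-\Omega(n)}.$$
Take the cells of Lemma 5 in $2^R$ and discard those containing a bad set. Since cells have polynomial size, the remaining ones have $\gamma=(1-O(1/n))2^{|R|}$ tips.

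Let $E^+$ be the set of edges of their lower halves, and $E^-$ the set of edges of their upper halves. For a sign $\varepsilon$, let $G^\varepsilon\subset E^\varepsilon$ consist of the $\gamma$ edges incident with tips. For $\varphi:2^R\to\mathbb R$ put
$$\lambda(\varphi)=\sum_{\text{tips }g}\big(\varphi(g)-\varphi(\text{centre of the cell of }g)\big).$$
By (3.1),

(4.1) if $y\in G^\varepsilon$ and $\partial_{y'}\varphi=0$ for all $y'\in E^\varepsilon\setminus\{y\}$, then $\lambda(\varphi)=\varepsilon\,\partial_y\varphi$.

**Labels.** Orient each $C_p$ cyclically. Put $\operatorname{sgn}e=+1$ if the edge $e$ is traversed upwards, and $\operatorname{sgn}e=-1$ otherwise. The signs alternate. Divide $C_p$ into two *short arcs* $\Sigma_p^+$ and $\Sigma_p^-$ of $2\gamma$ edges each, and a *main arc* containing the other edges, of which there are at least two.

- Give the edges $f$ of $\Sigma_p^\varepsilon$ *labels* $y(f)\in G^\varepsilon$, so that each label occurs once with each value of $\operatorname{sgn}f$.
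- The first two edges $e$ of a main arc have *type* $-\operatorname{sgn}e$. Its other edges are called *regular* and have type $\operatorname{sgn}e$.
- Match the $2P$ short arcs $\Sigma$ with the selected peaks $w_\Sigma$.
- Give a *colour* from $\{0,+,-\}$ to every edge of $D$ other than $y_*$ and the edges at selected peaks. Let all three colours occur among $y_1,y_3,y_5$, and also among $y_{d-5},y_{d-3},y_{d-1}$.

Let $K_0$ be the set of edges of all main arcs, and $K_\varepsilon$ the set of edges of all arcs $\Sigma_p^\varepsilon$. The edges in $K=K_0\cup K_+\cup K_-\cup\{e_*\}$ are called *marked*.

The signed sum of differences along an arc telescopes. We can therefore order the ends of $\Sigma=\Sigma_p^\varepsilon$ as a pair $x_\Sigma=(x_\Sigma^0,x_\Sigma^1)$ so that, for all $\psi:2^L\to\mathbb R$,
$$\psi(x_\Sigma^1)-\psi(x_\Sigma^0)=-\varepsilon\sum_{f\in\Sigma}\operatorname{sgn}f\cdot\partial_f\psi. \tag{4.2}$$
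Let $\mu(\psi)$ be the sum of these quantities over all short arcs.

**Ties.** Let $x=(x^0,x^1)$ and $z=(z^0,z^1)$ be pairs of sets in the same cube. Let $\mathrm{tie}(x,z)$ consist of the edges of the four intervals
$$[x^0\cap z^0,\,x^0],\quad[x^0\cap z^0,\,z^0],\quad[x^1,\,x^1\cup z^1],\quad[z^1,\,x^1\cup z^1].$$
Two properties follow at once.

(4.3) If $\partial_e\varphi=0$ for all $e\in\mathrm{tie}(x,z)$, then $\varphi(x^1)-\varphi(x^0)=\varphi(z^1)-\varphi(z^0)$.

(4.4) An up-set containing $x^1$ and $z^1$, but neither $x^0$ nor $z^0$, cuts no edge in $\mathrm{tie}(x,z)$.

**The antecedents.** To each edge of one cube we attach a set $Z(\cdot)$ of edges of the other cube.

| edge | $Z(\text{edge})$ |
|---|---|
| main edge of type $\varepsilon$ | $E^\varepsilon$ |
| $f\in K_\varepsilon$, $\varepsilon=\pm$ | $(E^\varepsilon\setminus\{y(f)\})\cup\mathrm{tie}(y(f),y_*)$ |
| edge of $D$ at $w_\Sigma$ | $((K_+\cup K_-)\setminus\Sigma)\cup\mathrm{tie}(x_\Sigma,e_*)$ |
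| edge of $D$ of colour $c$ | $K\setminus K_c$ |
| any other edge, including $e_*$ and $y_*$ | $\emptyset$ |

Put
$$S=\{[e,y]:\ y\in Z(e)\ \text{or}\ e\in Z(y)\},\qquad s_*=[e_*,y_*].$$
Note that $s_*\notin S$.

**Proposition 1.** *If $h:2^N\to\mathbb R$ and $\Delta h$ vanishes on $S$, then $\Delta h(s_*)=0$. In particular, every structural model containing $S$ contains $s_*$.*

*Proof.* With $F$ as in (2.2), put $\varphi_e=\partial_eF$ and $\psi_y=\partial_yF$. These are functions on $2^R$ and $2^L$ respectively, and $\partial_y\varphi_e=\partial_e\psi_y=\Delta h[e,y]$.

For a main edge $e$, (4.1) gives $\lambda(\varphi_e)=0$. For $f\in K_\varepsilon$ with $\varepsilon=\pm$, (4.1) and (4.3) give
$$\lambda(\varphi_f)=\varepsilon\,\partial_{y(f)}\varphi_f=\varepsilon\,\partial_{y_*}\varphi_f=\varepsilon\,\partial_f\psi_{y_*}.$$
Around each crown $C_p$ we have $\sum_e\operatorname{sgn}e\cdot\varphi_e=0$. Apply $\lambda$, sum over $p$ and use (4.2). The result is $\mu(\psi_{y_*})=0$.

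Next we claim that every edge $y\ne y_*$ of $D$ satisfies
$$\mu(\psi_y)=\partial_{e_*}\psi_y. \tag{4.5}$$
If $y$ lies at $w_\Sigma$, only $\Sigma$ contributes to $\mu(\psi_y)$, and (4.3) applies. If $y$ has colour $c$, the right side is zero. The left side is zero too, because the ends of each short arc are joined within their crown by a path avoiding $K_c$.

Since $D$ is a cycle, $\psi_{y_*}$ is a signed sum of the other $\psi_y$. Hence (4.5) holds for $y_*$ as well, and $\Delta h(s_*)=\mu(\psi_{y_*})=0$. △

## 5 MAIN RESULTS

**Proposition 2.** *For all sufficiently large $n$ there are a model $I$ on $N$ and a set $S_0\subset I$ of $(1-O(1/n))2^n$ elementary statements such that*

a) *$I$ is not structural, and so is not a CIR;*

b) *$I\setminus S'$ is a linear CIR for every nonempty $S'\subset S_0$.*

*Proof.* Let $\bar S$ be the intersection of all linear CIRs containing $S$. It is a linear CIR. Put
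$$I=\{u\in\bar S:\ s_*\text{ is not a component of }u\},$$
$$S_0=\{[e,y]:\ e\text{ regular},\ y\in G^{\operatorname{sgn}e}\}.$$
Then $S_0\subset S\subset I$ and $s_*\notin I$, so a) follows from Proposition 1. All but $P(4\gamma+2)\le2^{n/3+o(n)}$ edges of the crowns $C_p$ are regular. Each regular edge contributes $\gamma$ statements, so $|S_0|=(1-O(1/n))2^n$.

Linear CIRs are closed under intersection. For b) it therefore suffices to treat $S'=\{s\}$. Fix $s=[e,y]\in S_0$, where $e$ is an edge of $C_p$, and put $\varepsilon=\operatorname{sgn}e$.

Call a pair of up-sets $(U',V')$ *admissible* if $S\subset J(U',V')$. By Lemma 1 this amounts to two conditions:

- $V'$ cuts no edge in $Z(e')$ whenever $U'$ cuts $e'$;
- $U'$ cuts no edge in $Z(y')$ whenever $V'$ cuts $y'$.

If $(U',V')$ is admissible, $U'$ cuts $e'$ and $V'$ cuts $y'$, then $[e',y']\notin\bar S$.

**I. Every elementary statement in $\bar S$ is mixed.**

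Let $i$ and $j$ lie in the same part of $N$. Let $\xi_i=\xi_j$ be a uniform bit and let the other variables be constant. All mixed statements hold, while every $\langle i,j,C\rangle$ fails.

**II. A supply of up-sets.**

Remove two edges of opposite signs from a crown in $2^L$. One of the remaining paths contains both their upper ends, and it is an up-set of the crown. By Lemma 2a), some up-set of $2^L$ cuts these two edges and no other marked edge, and contains neither end of $e_*$. After adding all supersets of $e_*^1$, the marked edges cut are these two and $e_*$.

We turn to $2^R$. The halves that carry $E^\varepsilon$, followed by $D$, form a stack. Consider the half containing $y$, and let $g$ be the tip on $y$. Let $W=\{g\}$ if $\varepsilon=+$, and let $W$ be this half without $g$ if $\varepsilon=-$. Together with the later halves, $W$ generates an up-set $V_y$ that cuts $y$ and no other edge in $E^\varepsilon$. It is disjoint from $D$, since no cell contains a bad set.

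Let $D^\uparrow$ consist of the sets outside $D$ that contain a member of $D$. It is an up-set because $D$ is convex, and it meets no cell. For odd $j$, let $D_j$ be the vertex set of the component containing $\beta$ after $y_*$ and $y_j$ are removed from $D$. These are up-sets of $D$, and $D_1\subset D_3\subset\dots\subset D_{d-1}$. Put
$$V_j^\circ=D^\uparrow\cup D_j,\qquad V_j=V_j^\circ\cup V_y.$$
Both are up-sets, and among the edges of $D$ both cut exactly $y_*$ and $y_j$. The first cuts no edge in $E^\varepsilon$. The second cuts only $y$ there.

Let $\Sigma=\Sigma_p^\varepsilon$. Let $f$ and $f'$ be its two edges labelled $y$, with $\operatorname{sgn}f=-\varepsilon$. Let $y_k$ be the edge of $D$ at $w_\Sigma$ with odd index, so that $5<k<d-5$. Choose an up-set $U$ that cuts exactly $e$, $f$ and $e_*$ among the marked edges, and put $V=V_k$. We shall prove that $\bar S\cap J(U,V)=I\setminus\{s\}$.

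**III. If $e'$ is unmarked or equals $e_*$, and $y'$ is not an edge of $D$, then $[e',y']\notin\bar S$. If $e'$ is unmarked, then also $[e',y_*]\notin\bar S$.**

Some up-set $U'$ cuts $e'$ and no marked edge different from $e'$. For $e'=e_*$ take the supersets of $e_*^1$. Otherwise apply Lemma 2c) to the stack $C_1,\dots,C_P,\{e_*^0,e_*^1\}$. All edges cut by $U'$ have empty $Z$.

For the first claim, Lemma 2c) gives an up-set $V'$ that cuts $y'$ and no edge of $D$. For the second take $V'=V_1^\circ$, and note that $Z(y_1)\subset K$. In both cases $(U',V')$ is admissible.

**IV. If $y'=y_*$, or if $y'$ is neither in $E^\varepsilon$ nor an edge of $D$, then $[e,y']\notin\bar S$.**

One of the first two main edges of $C_p$ has type $\varepsilon$ and sign $-\varepsilon$. Let $U'$ cut this edge, $e$, and no other marked edge. Both edges have $Z=E^\varepsilon$.

If $y'=y_*$, take $V'=V_j^\circ$, where $j\in\{1,3,5\}$ and $y_j$ has colour $0$. Otherwise Lemma 2c) gives an up-set $V'$ that cuts $y'$, no edge in $E^\varepsilon$ and no edge of $D$. In both cases $(U',V')$ is admissible.

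**V. If $U$ cuts $e'$, then $[e',y_k]\notin\bar S$.**

Let $V'$ consist of all supersets of $w_\Sigma$. The edges of $D$ that it cuts are the two at $w_\Sigma$, one of which is $y_k$. We check that $(U,V')$ is admissible.

For $\psi=1_U$ the right side of (4.2) equals 1. Hence $x_\Sigma^1\in U$ and $x_\Sigma^0\notin U$. By (4.4), $U$ cuts no edge in $\mathrm{tie}(x_\Sigma,e_*)$. It also cuts no edge of another short arc. This proves the second condition of admissibility.

For the first condition, consider an edge in $Z(e'')$, where $e''$ is any edge of $2^L$. Its upper end is contained in $X\cup\beta$ for some member $X$ of a cell. As $X$ is not bad, this upper end does not contain $w_\Sigma$. So $V'$ does not cut the edge.

**VI. If $V$ cuts $y'$ and $y'\ne y_k$, then $[f,y']\notin\bar S$.**

Let $U'$ cut exactly $f$ and $f'$ among the marked edges. For odd $j$ the up-set $V_j$ cuts both $y$ and $y_*$. By step II and (4.4), it cuts no edge in $Z(f)=Z(f')$. Thus $(U',V_j)$ is admissible whenever $y_j$ has colour $\varepsilon$.

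Choose odd indices $j<k<j'$ for which $y_j$ and $y_{j'}$ have colour $\varepsilon$. Then $V_j\subset V\subset V_{j'}$ and $V_{j'}\setminus V_j\subset D$. Suppose that neither $V_j$ nor $V_{j'}$ cuts $y'$. Then the upper end of $y'$ lies in $V\setminus V_j$ and its lower end in $V_{j'}\setminus V$. So $y'$ is an edge of $D$, and it must be $y_*$. But $V_j$ cuts $y_*$, a contradiction. Hence one of the two admissible pairs excludes $[f,y']$.

**VII. $J(U,V)$ omits $s$ and $s_*$, and contains every other elementary statement of $\bar S$.**

The first assertion follows from Lemma 1. For the second, by step I it suffices to consider $[e',y']\notin\{s,s_*\}$ such that $U$ cuts $e'$ and $V$ cuts $y'$, and to show that it lies outside $\bar S$.

If $y'=y_k$, use step V. Otherwise $y'$ equals $y_*$ or is not an edge of $D$. There are three cases.

- If $e'=f$, use step VI.
- If $e'=e$, then $y'\ne y$, so $y'\notin E^\varepsilon$. Use step IV.
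- If $e'$ is unmarked, or if $e'=e_*$ and hence $y'\ne y_*$, use step III.

**VIII. The only statement of $\bar S$ having $s$ as a component is $s$ itself.**

Let $\langle A,B,C\rangle$ be such a statement. By (2.1) and step I we may assume $A\subset L$ and $B\subset R$. Its components are all $[e',y']$ in which $e'$ is an edge of the interval from $C\cap L$ to $(C\cap L)\cup A$, and $y'$ is an edge of the corresponding interval in $2^R$.

If $|A|\ge2$, the first interval has an edge $e'$ that forms a chain of three sets with $e$. It has one end in $C_p$ and leaves the two levels of $C_p$, so it is unmarked. Then $[e',y]\notin\bar S$ by step III, contrary to (2.1).

If $|B|\ge2$, we similarly find an edge $y'$ that shares an end with $y$ and leaves the two levels of its half. It is neither in $E^\varepsilon$ nor an edge of $D$. Then $[e,y']\notin\bar S$ by step IV, again a contradiction.

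**IX. Conclusion.**

By (2.1) and step VII, the linear CIR $\bar S\cap J(U,V)$ consists of the statements of $\bar S$ that have neither $s$ nor $s_*$ as a component. By step VIII it equals $I\setminus\{s\}$. △

We can now prove the announced bounds.

**Consequence 1.** *There is a constant $c$ such that, for all sufficiently large $n$,*
$$(1-c/n)\,2^n\le a(n)\le2^n-n-1.$$
*The same bounds hold when $CIR(N)$ is replaced by any intersection-closed class $\mathcal K$ with $LIN(N)\subset\mathcal K\subset STR(N)$. The lower bound remains true if consequents may be disjunctions of statements.*

*Proof.* Consider a rule that holds throughout $\mathcal K$ and has fewer than $|S_0|$ antecedents, all in $I$. They lie in $I\setminus\{s\}$ for some $s\in S_0$. This model belongs to $\mathcal K$, so it contains the consequent, or one of the disjuncts. Hence so does $I$. Thus $I$ satisfies all rules of $\mathcal K$ with fewer than $|S_0|$ antecedents, although $I\notin\mathcal K$. This proves the lower bound.

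A model closed under all rules of $\mathcal K$ is the intersection of the members of $\mathcal K$ containing it, so it belongs to $\mathcal K$. As in [12, Proposition 2], it suffices to keep the rules $u_1\,\&\cdots\&\,u_r\to u$ from which no antecedent can be dropped.

For such a rule and each $i\le r$, some member of $\mathcal K$ contains all $u_j$ with $j\ne i$ and omits $u$. It must also omit $u_i$. So there is a function $h_i$ with $\Delta h_i(u_j)\ne0$ exactly for $j=i$. The $r$ functionals $h\mapsto\Delta h(u_j)$ are therefore linearly independent. They vanish on the $(n+1)$-dimensional space of modular functions, whence $r\le2^n-n-1$. △

Call a set of statements *logically independent* if every assignment of truth values to them is realized by a CIR.

**Consequence 2.** *The largest logically independent set of CI-statements on $n$ variables has $(1-O(1/n))2^n$ members.*

*Proof.* The CIRs $I\setminus S'$ and $\bar S$ realize all assignments on $S_0$. The upper bound follows from linear independence as above. △

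The last application concerns the toric ideal of elementary imsets [4], [6]. There is one indeterminate for each elementary statement. The ideal is generated by the binomials $\prod_u X_u^{p_u}-\prod_uX_u^{q_u}$ such that $\sum_up_u\Delta h(u)=\sum_uq_u\Delta h(u)$ for all $h$. A generating set of such binomials is a *Markov basis*.

**Consequence 3.** *For large $n$, every Markov basis contains a binomial one of whose monomials involves at least $(1-O(1/n))2^n$ distinct indeterminates.*

*Proof.* For submodular $h$ all values of $\Delta h$ are nonnegative. So the statements in either monomial of a binomial imply each statement in the other.

Suppose that all monomials of a basis involve fewer than $|S_0|$ indeterminates. By the proof of Consequence 1, $I$ is closed under the resulting rules. Its indicator vector on the elementary statements is then a zero of the basis, and hence of the whole ideal.

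By Proposition 1, a positive integer multiple of the functional $\Delta h(s_*)$ is an integer combination of the functionals $\Delta h(s)$, $s\in S$. Moving the negative terms to the other side gives a binomial in the ideal. One of its monomials contains $X_{s_*}$, and the other uses only statements of $S$. It does not vanish at the indicator vector, a contradiction. △

## 6 CONCLUDING REMARKS

The number $n-1$ in Studený's example can be raised to $(1-O(1/n))2^n$, and cannot be raised beyond $2^n-n-1$. The long rule follows from a linear identity for entropy, and the random vectors showing that it is needed are linear over $\mathbb F_2$. Rules of asymptotically maximal length therefore arise without any non-Shannon information inequality.

The lower bound is asymptotic. The threshold on $n$ given by our proof is enormous, and we have not tried to reduce it. Like the theorem of [12], the result concerns rules whose formulas are individual CI-statements. It says nothing about calculi that manipulate imsets or introduce new random variables.

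Two questions remain. The first is the order of $2^n-a(n)$, which we have only placed between $n+1$ and $O(2^n/n)$. The second is whether the lower bound holds for strictly positive distributions or for embedded multivalued dependencies. Our proof covers neither case: the distributions in Lemma 1 have zeros, and Proposition 1 relies on an entropy-like set function.
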